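# Weighted regret-based likelihood: a direct proof of the characterization theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern [2013] defined the likelihood of an event relative to a weighted set of probability measures, and showed that three axioms characterize this notion on a finite state space. His proof relies on linear programming duality, as does the shorter one that can be extracted from work on fractionally subadditive functions. In this paper, the full theorem is proved by an exchange argument. The values assigned to singletons are lowered one at a time, as far as the covering axiom allows, and a single exchange of sets shows that they then define the required measure. No duality, separation, or fixed-point theorem is used, and no real coefficients have to be converted to integers.

## 1 Introduction

Halpern and Leung [2012] proposed modeling an agent's uncertainty by a set of probability measures, each carrying a weight. Halpern [2013] used this model to assign to each event a *regret-based likelihood*, and determined exactly which functions on events arise in this way. His one substantial axiom is an inequality about covering a set several times by other sets. Can the theorem be proved just by manipulating such covers? I show here that it can. I first describe where the difficulty lies and how it has been handled.

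After passing to complements, the problem is the following. We are given a function $g$ on the subsets of a finite set, such that $n\,g(A)\le g(B_1)+\cdots+g(B_m)$ whenever $B_1,\ldots,B_m$ cover $A$ at least $n$ times. For each $A$, we must find a measure that lies below $g$ and agrees with $g$ at $A$.

Halpern applies Farkas' Lemma to two systems of inequalities, one for the normalization of the weights and one for the value at a given event. He then has to turn the multipliers that the lemma provides into a cover. This takes an argument that they can be chosen to be rational, and an induction that removes those attached to the nonnegativity constraints.

The same problem is familiar in other settings. With real coefficients in place of multiplicities, the covering condition is called *fractional subadditivity*. Feige [2009] uses linear programming duality to show that the fractionally subadditive functions are exactly the maxima of nonnegative additive functions. This is a form of the theorem of Bondareva [1963] and Shapley [1967] on balanced games, and is closely related to the characterization of upper envelopes of measures by Anger and Lembcke [1985]. The shortest earlier route to Halpern's theorem that I know of is to extend his axiom to real coefficients by approximation, and then follow Feige. On that route, the work of finding the measure is done inside the duality theorem. Other proofs of the Bondareva–Shapley theorem assign that work to a separation theorem [Osborne and Rubinstein 1994] or to a fixed-point theorem [Forand and Uyanik 2017].

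The proof given here constructs the measure directly. Think of $g(B)$ as the price of $B$, so that covering $A$ $n$ times costs at least $n\,g(A)$. Lower the price of each singleton in turn, as far as is possible while keeping this true. Afterwards, every singleton belongs to a cover with almost no slack. If a set $B$ were cheaper than its elements bought separately, we could pool the covers for these elements, trade the singletons for copies of $B$, and get a cover that costs too little. So the singleton prices define a measure below $g$.

The general strategy is borrowed from proofs of the Hahn–Banach theorem. The classical proof fixes one value at a time, and another well-known proof shows that a minimal sublinear functional is linear (see [Fuchssteiner and Lusky 1981] for arguments of this kind). The existence of the measure is also known, as explained above. What this paper contributes is the exchange argument on integer covers, which I have not seen elsewhere. It needs no functional on a vector space and no dual program.

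Section 2 recalls the definitions, Section 3 states and proves the theorem, and Section 4 closes with an application of the same argument to upper probability.

## 2 Weighted Regret-Based Likelihood: A Review

The definitions in this section are those of Halpern [2013]. Fix a finite nonempty state space $S$. Let $\Delta(S)$ be the set of probability measures on $S$, and write $\overline{E}$ for $S\setminus E$. A *measure* is a nonnegative additive function on $2^S$; its total mass need not be 1. Inequalities between functions on $2^S$ are understood to hold at every subset of $S$.

A *set of weighted probability measures* has the form
$$\mathcal{P}^+=\{(\Pr,\alpha_{\Pr}):\Pr\in\mathcal{P}\},$$
where $\mathcal{P}\subseteq\Delta(S)$, each $\Pr\in\mathcal{P}$ has a single weight $\alpha_{\Pr}\in[0,1]$, and some weight equals 1. It is *weakly closed* if it contains every pair $(\Pr,\alpha)$ with $\alpha>0$ that is the limit of a sequence of its elements. The *regret-based likelihood* of an event $E$ is
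$$\mathcal{P}^+_{\mathit{reg}}(E)=\sup_{\Pr\in\mathcal{P}}\alpha_{\Pr}\Pr(\overline{E}).$$
This is the worst-case weighted expected regret of a bet that pays 1 on $E$, when compared with a sure payment of 1.

Say that $\mathcal{P}^+$ *represents* $f$ if $f=\mathcal{P}^+_{\mathit{reg}}$. A representing set $\mathcal{P}^+$ is *maximal* if, whenever $(\Pr,\beta)$ belongs to some set that represents $f$, the set $\mathcal{P}^+$ contains a pair $(\Pr,\alpha)$ with $\alpha\ge\beta$. Two maximal sets for the same $f$ must contain the same measures with the same weights, so there is at most one.

## 3 Characterizing Regret-Based Likelihood by Exchanging Sets

For an integer $n\ge0$, an *$n$-cover* of $A\subseteq S$ is a finite multiset of subsets of $S$ such that each state in $A$ lies in at least $n$ of them, counting multiplicity. Halpern's axioms for a function $f$ on $2^S$ are as follows.

**REG1.** $f(S)=0$.

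**REG2.** $f(\emptyset)=1$.

**REG3.** If $\overline{E}_1,\ldots,\overline{E}_m$ form an $n$-cover of $\overline{E}$, then $n f(E)\le\sum_{i=1}^m f(E_i)$.

**Theorem 3.1** [Halpern 2013]**:** *A function $f:2^S\to[0,1]$ is represented by a weakly closed set of weighted probability measures if and only if it satisfies REG1, REG2, and REG3. In that case, the set can be chosen to be maximal.*

**Proof:** Suppose that $\mathcal{P}^+$ represents $f$. REG1 is immediate, and REG2 holds because the largest weight is 1. Given a cover as in REG3, each $\Pr\in\mathcal{P}$ satisfies
$$n\,\alpha_{\Pr}\Pr(\overline{E})\le\sum_{i=1}^m\alpha_{\Pr}\Pr(\overline{E}_i)\le\sum_{i=1}^m f(E_i).$$
Taking the supremum over $\Pr$ gives REG3.

Conversely, suppose that $f$ satisfies the axioms, and define $g(B)=f(\overline{B})$. The main step is the following lemma.

**Lemma 3.2:** *For each $A\subseteq S$, there is a measure $\mu\le g$ with $\mu(A)=g(A)$.*

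**Proof:** A *price list* is a function $p:2^S\to\mathbb{R}$. The cost $p(M)$ of a multiset $M$ of sets is the sum of the prices of its members. Call $p$ *safe* if
$$p(M)\ge n\,g(A)\quad\text{for all }n\ge0\text{ and all }n\text{-covers }M\text{ of }A.$$
By REG3, $g$ is safe. Safe prices are nonnegative, since any one set forms a 0-cover.

Starting from $g$, visit the singletons one at a time, and lower the price of each to the least value that keeps the list safe. This value exists because the safe values are bounded below by 0, and the inequalities defining safety still hold at their infimum. The final list $p$ is safe, and $p\le g$. No singleton price in $p$ can be safely lowered, since a value that was unsafe at the time of the visit remains unsafe when other prices fall.

Let $\mu(B)=\sum_{s\in B}p(\{s\})$. The singletons in $A$ form a 1-cover of $A$, so $\mu(A)\ge g(A)$. It therefore suffices to prove that $\mu\le g$.

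Suppose that $\mu(B)>g(B)$ for some $B$. Then $B\ne\emptyset$; let $\epsilon=(\mu(B)-g(B))/|B|$. For each $s\in B$, lowering the price of $\{s\}$ by $\epsilon$ makes the list unsafe. Thus there is an $n_s$-cover $M_s$ of $A$, containing exactly $k_s$ copies of $\{s\}$, say, such that
$$p(M_s)-k_s\epsilon<n_s\,g(A).\tag{1}$$
Since $p$ is safe, $k_s\ge1$. Repeating $M_s$ a number of times multiplies $p(M_s)$, $k_s$, and $n_s$ by that number, and so preserves (1). Hence we can assume that the $k_s$ all have the same value $k$.

Now remove the $k$ copies of $\{s\}$ from each $M_s$, pool what is left, and add $k$ copies of $B$. The resulting multiset $M$ covers each state exactly as often as the $M_s$ did together, so it is a $(\sum_{s\in B}n_s)$-cover of $A$. But $p(B)\le g(B)=\mu(B)-|B|\epsilon$, so (1) gives
$$p(M)=\sum_{s\in B}p(M_s)-k\mu(B)+k\,p(B)\le\sum_{s\in B}\bigl(p(M_s)-k\epsilon\bigr)<\Bigl(\sum_{s\in B}n_s\Bigr)g(A).$$
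This contradicts the safety of $p$, and proves the lemma. ∎

To finish the proof of the theorem, I use the same weights as Halpern. For $\Pr\in\Delta(S)$, let
$$\alpha_{\Pr}=\min\{g(B)/\Pr(B): B\subseteq S,\ \Pr(B)>0\},\tag{2}$$
and let $\mathcal{P}^+=\{(\Pr,\alpha_{\Pr}):\Pr\in\Delta(S)\}$. Since $g\ge 0$ and $g(S)=1$, the weights lie in $[0,1]$. For all $\beta\ge0$,
$$\beta\Pr\le g\quad\text{iff}\quad\beta\le\alpha_{\Pr}.\tag{3}$$

*Representation and normalization.* Fix $E\subseteq S$. By (3), $\alpha_{\Pr}\Pr(\overline{E})\le f(E)$ for all $\Pr$. Take $\mu$ as in Lemma 3.2 with $A=\overline{E}$, and write $\mu=\beta\Pr$, where $\beta=\mu(S)$ and $\Pr\in\Delta(S)$. (If $\mu=0$, any $\Pr$ will do.) By (3) again, $\beta\le\alpha_{\Pr}$, so
$$\alpha_{\Pr}\Pr(\overline{E})\ge\mu(\overline{E})=f(E).$$
Hence $\mathcal{P}^+_{\mathit{reg}}(E)=f(E)$. For $E=\emptyset$, the displayed inequality shows that some weight equals 1.

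*Maximality.* If $(\Pr,\beta)$ belongs to a set that represents $f$, then $\beta\Pr\le g$, so $\beta\le\alpha_{\Pr}$ by (3).

*Weak closedness.* Suppose that pairs $(\Pr_j,\alpha_j)\in\mathcal{P}^+$ converge to $(\Pr,\alpha)$, with $\alpha>0$. By passing to a subsequence, we can assume that every $\alpha_j$ is positive and that one set $B$ attains the minimum in (2) for every $\Pr_j$. Then $\alpha_j\Pr_j\le g$ and $\alpha_j\Pr_j(B)=g(B)>0$. In the limit, $\alpha\Pr\le g$ and $\alpha\Pr(B)=g(B)>0$. So $\alpha=\alpha_{\Pr}$ by (2), and $(\Pr,\alpha)\in\mathcal{P}^+$. ∎

## 4 Conclusion

I have proved Halpern's characterization in full, including normalization, weak closedness, and maximality. The duality theorem and the passage between real and integer coefficients are both replaced by $|S|$ infima and one exchange of sets.

The exchange uses only two facts about covers: they can be pooled, and being a cover depends only on how often each state is covered. It therefore applies to other covering conditions too. For example, Anger and Lembcke [1985] (see also [Halpern and Pucella 2002, Theorem 2.3]) show that a function $g:2^S\to[0,1]$ with $g(\emptyset)=0$ and $g(S)=1$ is an upper probability if and only if $g(M)\ge\ell+n\,g(A)$ whenever $M$ is both an $\ell$-cover of $S$ and an $(\ell+n)$-cover of $A$, for integers $\ell,n\ge0$. To get the nontrivial direction for finite $S$, fix $A$ and call $p$ safe if $p(M)\ge\ell+n\,g(A)$ for all such $M$, $\ell$, and $n$. Both $\ell$ and $n$ add when covers are pooled, so the proof of Lemma 3.2 again gives a measure $\mu\le g$ with $\mu(A)=g(A)$. The cover of $S$ by its singletons shows that $\mu(S)\ge1$, so $\mu$ is a probability measure. Thus one argument yields both the weighted and the unweighted characterization.
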